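# The Price of Compression in Temporal Difference Learning: Sharp Bounds for Error-Feedback under Markovian Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitra, Pappas and Hassani showed that temporal difference (TD) learning with linear function approximation tolerates heavy compression when it is combined with error-feedback. We determine how much this compression costs in the worst case. Let $M$ be the number of agents, $\delta$ the compression factor, $\tau$ the mixing time, $\gamma$ the discount factor, and $\omega$ the smallest eigenvalue of the feature covariance. For their algorithm, unchanged, we enlarge the admissible step-size $\alpha$ from order $\omega(1-\gamma)/\max\{\delta,\tau\}$ to order $\min\{1/\tau,1/\delta,\sqrt{M(1-\gamma)}/\delta\}$. We also remove a factor $\tau$ from the exponent of linear convergence. We reduce the mean-squared error due to compression, relative to the noise level, from at least $\alpha^2\delta^2/(\omega^2(1-\gamma)^2)$ to
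$$\alpha^2\delta^2\left(\frac{1}{M\omega(1-\gamma)^2}+\frac{\log(4/\omega)}{1-\gamma}\right)$$
whenever the latter is below a universal constant. Lower bounds show that both of these terms, and both restrictions on $\alpha\delta$, are optimal up to universal constants over the class of contractive compressors.

## 1 Introduction

Error-feedback stores the part of an update that a compressor discards and adds it to the next update [2]. For stochastic gradient descent, this confines the effect of compression to lower-order terms [3, 4]. Mitra, Pappas and Hassani [1] carried the idea to policy evaluation with their algorithm `EF-TD`. Their single-agent and multi-agent guarantees [1, Theorems 1 and 3] require $\alpha\lesssim\omega(1-\gamma)/\max\{\delta,\tau\}$. The multi-agent one bounds the mean-squared error of an auxiliary iterate by a constant multiple of
$$
(d_0^2+\sigma^2)\,e^{-\frac{\alpha\omega(1-\gamma)T}{C\tau}}+\frac{\alpha\tau\sigma^2}{M\omega(1-\gamma)}+\frac{\alpha^2\delta\max\{\delta,\tau\}\sigma^2}{\omega^2(1-\gamma)^2},\tag{1}
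$$
where $d_0$ is the initial error and $\sigma$ is the noise level. This proves that TD learning survives compression, but it leaves a quantitative question open: *How much of the cost in (1) is real?*

**Motivation.** With $K$ normalized features, $\omega\le1/K$. Every spurious factor $1/\omega$ therefore costs at least a factor of the dimension, and compression is used precisely when the dimension is large. In addition, the last term of (1) does not decrease with $M$, so the bound certifies a linear speedup only for very small step-sizes.

### 1.1 Our Contributions

1. **Larger Step-Sizes and Faster Convergence.** Theorem 1 allows $\alpha\lesssim\min\{1/\tau,1/\delta,\sqrt{M(1-\gamma)}/\delta\}$ and gives the exponent $\alpha\omega(1-\gamma)T/16$. It applies to the server's actual iterate, which was left open for several agents under Markovian sampling in [1].

2. **A Smaller Compression Error.** We multiply the last term of (1) by a factor of order at most $\omega/M+\omega^2(1-\gamma)\log(4/\omega)$. The only part that remains polynomial in $1/\omega$ is divided by $M$.

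3. **Matching Lower Bounds.** Theorem 2 shows that the compression error and the range of $\alpha\delta$ cannot be improved, for any $M$ and $\gamma$. The examples use a single deterministic, memoryless compressor shared by all agents, as in [1]. Proposition 1 shows that the exponent and the variance term are also attained.

**Scope.** The paper is theoretical, and it concerns one algorithm and the whole class of contractive compressors. A particular compressor, such as Top-$k$, may do better than our lower bounds. We do not prove that the condition $\alpha\tau\lesssim1$ is necessary, and we do not treat the nonlinear extension in [1].

### 1.2 Related Work

• **TD Learning without Compression.** Convergence with linear features was proved in [7], and finite-time bounds under Markovian sampling in [8, 9]. Step-sizes that do not scale with $\omega$ are available for independent or subsampled data [10, 11], and for averaged TD with decreasing steps along one trajectory [12]. Kobeissi and Berthier [11] also show that, for independent data, minibatches of size up to $1/(1-\gamma)$ widen the step-size range of their robust bound. The same scale appears in our threshold.

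• **Communication Constraints.** Tight analyses of error-feedback in deterministic optimization are given in [6], where a barrier $\alpha\delta\lesssim1$ also arises. Adibi et al. [13] obtain a tight dependence on the mixing time for delayed updates. Other approaches to communication-efficient TD use unbiased quantizers [14], one-shot averaging [15], or batching with adaptive quantization [16]. The last two communicate far less often than `EF-TD`, but none of the three covers general biased compressors. To our knowledge, the bounds of [1] remain the best available for `EF-TD`.

• **Ideas We Borrow.** The perturbed iterate comes from [5, 3], and conditioning one mixing time into the past comes from [8, 9]. Identity (6) below is a samplewise form of the Dirichlet-form identity of [17, 18]. Trajectory-wise analysis of TD goes back to Schapire and Warmuth [19]. Gupta, Balakrishnan and Ramdas [20] showed that gradient descent on quadratics has worst-case path length of order $\sqrt{\log(\text{condition number})}$. Lemma 3 is a counterpart for the nonsymmetric TD matrix, and our matching example uses a geometric spectrum, as theirs does.

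## 2 Model and Problem Setup

A fixed policy induces a Markov chain on a finite state space, with transition matrix $P$, rewards $R(s)$ and discount factor $\gamma\in(0,1)$. Each state has a feature vector $\phi(s)\in\mathbb R^K$ with $\|\phi(s)\|\le1$. Norms are Euclidean for vectors and spectral for matrices.

**Assumption 1.** The chain is irreducible and aperiodic, with stationary distribution $\pi$. The matrix $\Sigma=\mathbb E_\pi[\phi\phi^\top]$ has smallest eigenvalue $\omega>0$.

For a transition $X=(s,s')$, write $\phi=\phi(s)$, $\phi'=\phi(s')$ and $\psi=\phi-\gamma\phi'$. The TD direction and the TD matrix are
$$g(X,\theta)=\phi\,(R(s)-\psi^\top\theta),\qquad A=\mathbb E_\pi[\phi\psi^\top].$$
The target $\theta^*$ is the unique solution of $\mathbb E_\pi g(X,\theta^*)=0$. We set
$$\mu=\omega(1-\gamma),\qquad \ell=\log(4/\omega),\qquad \sigma=\max_X\|g(X,\theta^*)\|,$$
$$\tau=\min\{t\ge1:\ \max_s\|P^t(s,\cdot)-\pi\|_1\le\alpha\mu\},$$
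where the maximum defining $\sigma$ is over possible transitions. If $t_{\rm mix}$ is the usual total-variation mixing time, then $\tau\le t_{\rm mix}\lceil\log_2(2/(\alpha\mu))\rceil$.

**Remark 1.** Our $\sigma$ is at most three times the one in [1]. There, $\tau$ is defined through the bias of the TD direction at precision $\alpha^2$, and is then bounded by total-variation mixing. In the step-size range of [1], both versions are $O(t_{\rm mix}\log(1/\alpha))$, and our comparisons identify them.

## 3 The `EF-TD` Algorithm

A compressor is any map $\mathcal Q_\delta:\mathbb R^K\to\mathbb R^K$, with $\delta\ge1$, such that
$$\|\mathcal Q_\delta(v)-v\|\le\rho\|v\|\quad\text{for all }v,\qquad\rho=\sqrt{1-1/\delta}.\tag{2}$$
Agents $i=1,\dots,M$ follow independent copies $(s_{i,t})$ of the chain, with arbitrary initial distributions. Let $X_{i,t}=(s_{i,t},s_{i,t+1})$ and $g_{i,t}=g(X_{i,t},\theta_t)$. A bar denotes an average over agents. From a deterministic $\theta_0$ and $e_{i,-1}=0$, the algorithm of [1] iterates
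$$h_{i,t}=\mathcal Q_\delta(e_{i,t-1}+g_{i,t}),\qquad e_{i,t}=e_{i,t-1}+g_{i,t}-h_{i,t},\qquad\theta_{t+1}=\theta_t+\alpha\bar h_t.$$
Agents upload only $h_{i,t}$. We write $d_t=\|\theta_t-\theta^*\|$.

## 4 Analysis of `EF-TD`: The Upper Bound

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Suppose Assumption 1 holds and*
$$\alpha\le c\min\left\{\frac1\tau,\ \frac1\delta,\ \frac{\sqrt{M(1-\gamma)}}{\delta}\right\}.\tag{3}$$
*(i) If also $\alpha^2\delta^2\ell\le c(1-\gamma)$, then for all $T\ge\tau$,*
$$
\mathbb E[d_T^2]\le C\Bigg(\underbrace{(d_0^2+\alpha^2\tau^2\sigma^2)e^{-\alpha\mu T/16}}_{\mathcal T_1}
+\underbrace{\frac{\alpha\tau\sigma^2}{M\omega(1-\gamma)}}_{\mathcal T_2}
+\underbrace{\frac{\alpha^2\delta^2\sigma^2}{M\omega(1-\gamma)^2}}_{\mathcal T_3}
+\underbrace{\frac{\alpha^2\delta^2\sigma^2\ell}{1-\gamma}}_{\mathcal T_4}\Bigg).\tag{4}
$$
*(ii) Under (3) alone, (4) holds with $\ell$ replaced by $1/\omega$.*

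The proof is in Appendix C. The extra condition in (i) says only that $\mathcal T_4\le c\sigma^2$, and it holds throughout the range of [1], up to the choice of constant. If $M(1-\gamma)\le1$, it can be dropped, because the last term in (ii) is then at most $\mathcal T_3$. In particular, a single agent with $\alpha\le c\min\{1/\tau,\sqrt{1-\gamma}/\delta\}$ satisfies
$$\mathbb E[d_T^2]\lesssim d_0^2e^{-\alpha\mu T/16}+\frac{\alpha\tau\sigma^2}{\omega(1-\gamma)}+\frac{\alpha^2\delta^2\sigma^2}{\omega(1-\gamma)^2}.$$

**Message 1: Every term of the iteration complexity improves.** Fix an accuracy $\varepsilon\le\sigma^2$. Choose $\alpha$ as large as (3) and the requirement $\mathcal T_2+\mathcal T_3+\mathcal T_4\lesssim\varepsilon$ permit. Then $\mathbb E[d_T^2]\le\varepsilon$ after a number of iterations equal, up to logarithms, to the sum of the entries in the last column below. Here $\bar\delta=\max\{\delta,t_{\rm mix}\}$.

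| Source of error | From (1) | From Theorem 1 |
|---|---|---|
| Initial condition | $\dfrac{t_{\rm mix}\bar\delta}{\mu^2}$ | $\dfrac1\mu\Big(\bar\delta+\dfrac{\delta}{\sqrt{M(1-\gamma)}}\Big)$ |
| Sampling | $\dfrac{t_{\rm mix}^2\sigma^2}{M\mu^2\varepsilon}$ | $\dfrac{t_{\rm mix}\sigma^2}{M\mu^2\varepsilon}$ |
| Compression | $\dfrac{t_{\rm mix}\sqrt{\delta\bar\delta}\,\sigma}{\mu^2\sqrt\varepsilon}$ | $\dfrac{\delta\sigma}{\mu\sqrt{(1-\gamma)\varepsilon}}\sqrt{1+\dfrac1{M\mu}}$ |

**Message 2: Collaboration also reduces the cost of compression.** We have $\mathcal T_3+\mathcal T_4\le\mathcal T_2$ as soon as $\alpha\delta^2\le\tau(1-\gamma)/(1+M\mu\ell)$. The corresponding condition for (1) is $\alpha\delta\max\{\delta,\tau\}\le\tau\mu/M$. Up to $1/(\mu\ell)$ agents, the entire residual error in (4) decreases as $1/M$.

## 5 Analysis of `EF-TD`: Lower Bounds

Compression enters Theorem 1 only through $\kappa=\alpha\delta$. To isolate its effect, we hold $\kappa$ fixed and take $\alpha$ small.

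**Theorem 2.** *There is a universal $c'>0$ with the following property. Fix $M\ge1$, $\gamma\in(0,1)$, $\kappa>0$, and one of the three cases below. For all sufficiently small $\alpha$, with $\delta=\kappa/\alpha$, there are an instance satisfying Assumption 1 with $\sigma\le1$, a map $\mathcal Q_\delta$ satisfying (2), and a time $T\ge\tau$ for which the stated conclusion holds.*

*(a) Given $B>0$ and $\kappa>\min\{2,\,1250\sqrt{M(1-\gamma)}\}$, we have $\omega\ge1/16$, $d_0\le2$ and $\mathbb E[d_T^2]\ge B$.*

*(b) Given $\omega\le1/16$ and $\kappa\le1$, we have $d_0\le\alpha$ and $\mathbb E[d_T^2]\ge c'\kappa^2/(M\omega(1-\gamma)^2)$.*

*(c) Given $\omega\le1/16$ and $\kappa^2\ell\le1-\gamma$, we have $d_0\le\alpha$ and $\mathbb E[d_T^2]\ge c'\kappa^2\ell/(1-\gamma)$.*

*The transition matrix and the features do not depend on $\alpha$, so $\alpha\tau\to0$ as $\alpha\to0$.*

By (a), no bound of the form (4) survives if either restriction on $\alpha\delta$ in (3) is relaxed by more than a constant factor. In (b) and (c), $\mathcal T_1+\mathcal T_2\to0$, so $\mathcal T_3$ and $\mathcal T_4$ are both necessary. The remaining terms are attained without any compression.

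**Proposition 1.** *Let $\mathcal Q_\delta$ be the identity. For every $\omega\le1$, some instance has $d_T^2=(1-\alpha\mu)^{2T}d_0^2$. For all integers $K\ge1$ and $k\ge1/(1-\gamma)$, and all $\alpha\le1/(2k)$, some instance has $\tau=k$, $\omega\in[1/(2K),1/K]$, $\sigma=1$ and $\liminf_T\mathbb E[d_T^2]\ge c'\mathcal T_2$.*

**Remark 2.** The examples for $\mathcal T_2$ and $\mathcal T_4$ have mixing time at least of order $1/(1-\gamma)$. We do not claim that these two terms are sharp on faster chains. The examples in Theorem 2(a) and (b) have $t_{\rm mix}=O(1)$.

## 6 Technical Challenges and Proof Overview

**Proof Sketch for Theorem 1.** The analysis in [1] pays for each perturbation out of the contraction $\mu\|x\|^2$, where $x$ is the parameter error. This forces $\alpha\lesssim\mu$. We instead write the symmetric part of the sampled TD matrix as a positive semidefinite matrix plus a telescoping difference. The difference goes into the Lyapunov function. The positive part controls the observed TD errors, and hence the memory, with no loss in $\omega$.

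That argument alone gives part (ii). For part (i), we clip the average memory at its natural size and subtract the response of the mean dynamics to the clipped signal. This response is bounded on every sample path by a path-length estimate, which gives $\mathcal T_4$. The clipped memory then enters only through the centered sample matrix, whose variance is of order $1/M$. This gives $\mathcal T_3$.

**Proof Sketch for Theorem 2.** Condition (2) restricts the length of the memory but not its direction. We align one component of the memory with the next TD direction, which keeps the memory large. We use the other component to steer the parameter. For small $\alpha$, the iterates then follow a controlled linear differential equation. A general-position argument shows that one fixed map $\mathcal Q_\delta$ can carry out this strategy.

## 7 Conclusion and Future Work

We have identified, up to universal constants, the worst-case compression error of `EF-TD` and the largest admissible value of $\alpha\delta$. Both improve with the number of agents until they saturate. It remains open whether Top-$k$ or scaled-sign compression attains these worst cases, and which nonlinear schemes admit comparable bounds.

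## Appendix A. Preliminary Facts

Throughout the appendices, $\lesssim$ hides a universal constant, and
$$\kappa=\alpha\delta,\qquad\nu=\frac1{M(1-\gamma)},\qquad\mathcal E(x)=x^\top Ax.$$
Define the sample averages
$$A_t=\frac1M\sum_i\phi_{i,t}\psi_{i,t}^\top,\qquad\Sigma_t=\frac1M\sum_i\phi_{i,t}\phi_{i,t}^\top,\qquad\xi_t=\frac1M\sum_ig(X_{i,t},\theta^*),$$
$$D_t=\frac1M\sum_i\psi_{i,t}\psi_{i,t}^\top+(1-\gamma^2)\Sigma_t,\qquad N_t=\gamma^2(\Sigma_t-\Sigma).$$
Then $\|A_t\|\le2$, $0\preceq D_t\preceq4I$, $\|N_t\|\le1$ and $\|A_tx\|^2\le x^\top D_tx$. The perturbed iterate $\tilde\theta_t=\theta_t+\alpha\bar e_{t-1}$ satisfies
$$\tilde\theta_{t+1}=\tilde\theta_t+\alpha\big(\xi_t-A_t(\theta_t-\theta^*)\big).\tag{5}$$
Since $\phi-\psi=\gamma\phi'$, every transition satisfies
$$\phi\psi^\top+\psi\phi^\top=\psi\psi^\top+\phi\phi^\top-\gamma^2\phi'\phi'^\top.\tag{6}$$
Averaging over agents gives
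$$A_t+A_t^\top=D_t+N_t-N_{t+1}.\tag{7}$$

**Lemma 1 (Geometry of the TD Matrix).** *For all $x,y$,*
$$\mathcal E(x)\ge(1-\gamma)x^\top\Sigma x\ge\mu\|x\|^2,\qquad\max\{\|Ax\|^2,\|A^\top x\|^2\}\le2\mathcal E(x),\qquad(y^\top Ax)^2\le\frac{2\mathcal E(y)\mathcal E(x)}{1-\gamma}.$$

*Proof.* Stationarity and Cauchy–Schwarz give $\mathbb E_\pi[(\phi^\top x)(\phi'^\top x)]\le x^\top\Sigma x$, which proves the first claim. By (6),
$$2\mathcal E(x)=\mathbb E_\pi(\psi^\top x)^2+(1-\gamma^2)x^\top\Sigma x.$$
Hence $(y^\top Ax)^2\le2\mathcal E(x)\,y^\top\Sigma y$. This gives the third claim and, since $\Sigma\preceq I$, the bound on $\|Ax\|^2$. That bound is equivalent to $\|I-A\|\le1$, so it also holds for $A^\top$. ∎

Let $\mathcal F_t$ be generated by all states up to time $t$. Then $\theta_t$ and $e_{i,t-1}$ are $\mathcal F_t$-measurable.

**Lemma 2 (Mixing).** *Let $\alpha\le1/4$, $t\ge\tau$ and $\mathbb E^-=\mathbb E[\,\cdot\,|\mathcal F_{t-\tau}]$. Let $y,q$ be $\mathcal F_{t-\tau}$-measurable, with $\|q\|\le\sigma/2$. Then:*

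*(a) $\mathbb E^-[y^\top D_ty]\ge\mathcal E(y)$.*

*(b) $\mathbb E^-[\|(A_t-A)^\top y\|^2+\|N_{t+1}y\|^2]\lesssim(\nu+\mu)\mathcal E(y)$.*

*(c) $\mathbb E[\|\xi_t\|^2+\sigma^2\|A_t-A\|^2]\lesssim\sigma^2(1/M+\alpha^2\mu^2)$.*

*(d) $\|\mathbb E^-[\xi_t-(A_t-A)q]\|\le2\alpha\mu\sigma$.*

*Proof.* Given $\mathcal F_{t-\tau}$, the transitions $X_{i,t}$ are independent, and each has a law within $\ell_1$-distance $\alpha\mu$ of the stationary one. Let $h$ take values in a Euclidean space, with $\|h\|\le H$, and put $\Delta=\frac1M\sum_ih(X_{i,t})-\mathbb E_\pi h$. The bias–variance decomposition gives
$$\|\mathbb E^-\Delta\|\le\alpha\mu H,\qquad\mathbb E^-\|\Delta\|^2\le\frac{\mathbb E_\pi\|h\|^2+\alpha\mu H^2}{M}+\alpha^2\mu^2H^2.$$
We apply this four times, using $\mu\|y\|^2\le\mathcal E(y)$.

- For (a), take $h=(\psi^\top y)^2+(1-\gamma^2)(\phi^\top y)^2$. Its mean is $2\mathcal E(y)$, and $H=4\|y\|^2$.
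- For (b), take $h=\psi\phi^\top y$ and $h=\phi'\phi'^\top y$. In both cases $H\le2\|y\|$ and $\mathbb E_\pi\|h\|^2\le4\mathcal E(y)/(1-\gamma)$.
- For (c), take $h=g(X,\theta^*)$, and then $h=\phi\psi^\top$ with the Frobenius norm.
- For (d), take $h=g(X,\theta^*)-\phi\psi^\top q$, with $H=2\sigma$. ∎

## Appendix B. Response of the Mean Dynamics to a Bounded Memory

**Lemma 3 (Path Length).** *Let $\alpha\le1/2$ and $\|u_t\|\le r$ for all $t$. Let $w_0=0$ and $w_{t+1}=w_t-\alpha A(w_t-u_t)$. Then $\|w_t\|\le4r\sqrt{\ell/(1-\gamma)}$ for all $t$.*

*Proof.* Fix a unit vector $y$. Set $y_k=(I-\alpha A^\top)^ky$ and $p_k=A^\top y_k$. Since $y^\top w_t=\alpha\sum_{k<t}p_k^\top u_{t-1-k}$, it suffices to bound $\alpha\sum_k\|p_k\|$. Lemma 1 gives
$$\|y_{k+1}\|^2\le\|y_k\|^2-\alpha\mathcal E(y_k),\qquad\|p_{k+1}\|^2\le\|p_k\|^2-\alpha\mathcal E(p_k).$$
Thus both sequences decay geometrically, $\alpha\sum_k\mathcal E(y_k)\le1$, and $\alpha\sum_k\|p_k\|^2\le2$.

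Let $J=\sum_k(k+1)\|p_k\|^2$. Summation by parts yields
$$\alpha\sum_k(k+1)^2\mathcal E(p_k)\le\sum_k(2k+1)\|p_k\|^2\le2J.$$
Now $\|p_k\|^2=y_k^\top Ap_k$. The last claim of Lemma 1 and Cauchy–Schwarz therefore give
$$J^2\le\frac2{1-\gamma}\sum_k\mathcal E(y_k)\sum_k(k+1)^2\mathcal E(p_k)\le\frac{4J}{\alpha^2(1-\gamma)}.$$
With $k_0=1/(\alpha(1-\gamma))$, we conclude that $\alpha^2\sum_k(k+1+k_0)\|p_k\|^2\le6/(1-\gamma)$.

Let $k_1=\lceil2/(\alpha\mu)\rceil$. Then $\sum_{k<k_1}(k+1+k_0)^{-1}\le\log(1+3/\omega)\le\ell$, so Cauchy–Schwarz gives
$$\alpha\sum_{k<k_1}\|p_k\|\le\sqrt{6\ell/(1-\gamma)}.$$
Every block of $k_1$ steps shrinks $\|y_k\|$ by a factor of at least $e$. Summing over blocks and using $\sqrt6/(1-e^{-1})<4$ completes the proof. ∎

## Appendix C. Proof of Theorem 1

We assume $c\le1/1600$. Constants hidden by $\lesssim$ do not depend on $c$. To prove both parts together, set
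$$(r,\sigma_0)=(4\kappa\sigma,\,0)\ \text{ for part (i)},\qquad(r,\sigma_0)=(0,\,\sigma)\ \text{ for part (ii)}.$$

### C.1 Decomposition and Pathwise Bounds

Write $\alpha\bar e_{t-1}=u_t+v_t$, where $u_t$ is the projection of $\alpha\bar e_{t-1}$ onto the centered ball of radius $r$. Define $w_t$ as in Lemma 3, and put
$$q_t=w_t-u_t,\qquad z_t=\tilde\theta_t-\theta^*-w_t.$$
All these vectors are $\mathcal F_t$-measurable. In both parts,
$$\theta_t-\theta^*=z_t+q_t-v_t,\qquad\|q_t\|\le5r\sqrt{\ell/(1-\gamma)}\le\sigma/2.\tag{8}$$
By (5), $z_{t+1}=z_t+\alpha G_t$, where
$$G_t=-A_tz_t+A_tv_t+f_t,\qquad f_t=\xi_t-(A_t-A)q_t.$$
We track three scalar quantities:
$$W_t=z_t^\top(I-\alpha N_t)z_t,\qquad a_t=z_t^\top D_tz_t,\qquad n_t=\Big(\frac\alpha M\sum_i\|e_{i,t-1}\|-r\Big)_+.$$
Note that $\frac12\|z_t\|^2\le W_t\le2\|z_t\|^2$ and $\|v_t\|\le n_t$.

**Lemma 4 (Pathwise Bounds).** *For all $t\ge0$,*
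$$W_{t+1}\le W_t-\alpha a_t+2\alpha z_t^\top(A_tv_t+f_t)+2\alpha^2\|N_{t+1}z_t\|\|G_t\|+2\alpha^2\|G_t\|^2,\tag{9}$$
$$n_{t+1}\le\Big(1-\frac1{4\delta}\Big)n_t+\alpha(\sqrt{a_t}+2\sigma_0).\tag{10}$$
*Moreover, with $I_0=d_0^2+\alpha^2\tau^2\sigma^2$, for all $t\le\tau$,*
$$\|z_t\|^2+\alpha^2\tau^2\|G_t\|^2\lesssim I_0,\qquad n_t^2\lesssim\kappa^2(I_0+\sigma_0^2).\tag{11}$$

*Proof.* By (7),
$$\|z_{t+1}\|^2=W_t-\alpha a_t+\alpha z_t^\top N_{t+1}z_t+2\alpha z_t^\top(A_tv_t+f_t)+\alpha^2\|G_t\|^2.$$
Subtracting $\alpha(z_t+\alpha G_t)^\top N_{t+1}(z_t+\alpha G_t)$ gives (9).

By (8), $\frac1M\sum_i\|g_{i,t}\|\le2\sigma+2n_t+\sqrt{a_t}$. Since $\rho\le1-1/(2\delta)$, condition (2) gives
$$\frac\alpha M\sum_i\|e_{i,t}\|\le\Big(1-\frac1{2\delta}\Big)(r+n_t)+\alpha(2\sigma+2n_t+\sqrt{a_t}).$$
Now (10) follows from $r/(2\delta)=2\alpha(\sigma-\sigma_0)$ and $2\alpha\le1/(4\delta)$.

Finally, $\|G_t\|\le2\|z_t\|+2n_t+3\sigma$ and $\sqrt{a_t}\le2\|z_t\|$. Hence
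$$\|z_{t+1}\|+n_{t+1}\le(1+4\alpha)(\|z_t\|+n_t)+5\alpha\sigma.$$
As $\alpha\tau\le1$, this gives $\|z_t\|^2+n_t^2\lesssim I_0$ for $t\le\tau$, and thus the first bound in (11). Unrolling (10) from $n_0=0$ gives the second. ∎

### C.2 Bounding the Memory and Drift Terms

Fix $T\ge\tau$ and let $\beta=1-\alpha\mu/16$, so that $\beta^{-\tau}\le2$. For a random sequence $b_t$, define
$$\langle b_t\rangle=\alpha\sum_{t=\tau}^{T-1}\beta^{T-1-t}\,\mathbb E[b_t].$$
This functional obeys the Cauchy–Schwarz inequality, and $\langle1\rangle\le16/\mu$. All expectations are finite because the state space is finite. Set
$$\mathsf D=\langle a_t\rangle,\qquad\mathsf B=\beta^TI_0+\frac{\alpha\tau\sigma^2}{M\mu}+\kappa^2\Big(\frac{\nu\sigma^2+\sigma_0^2}\mu+\sigma^2\Big),\qquad\mathsf U=\mathsf D+\mathsf B,\qquad\mathsf V=c\,\mathsf D+\mathsf B.$$
Condition (3) implies $\kappa^2(1+\nu)\le2c$ and $\alpha\tau+\alpha^2\nu\le2c$.

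**Lemma 5 (Weighted Bounds).**

*(a) $(1+\nu)\langle n_t^2\rangle\lesssim\mathsf V$ and $\mathbb E[n_T^2]\lesssim\mathsf U$.*

*(b) $(\alpha\tau+\alpha^2\nu)\langle\|f_t\|^2\rangle\lesssim\mathsf B$ and $(\alpha\tau+\alpha^2\nu)\langle\|G_t\|^2\rangle\lesssim\mathsf V$.*

*(c) $\mathsf Z:=\langle\|z_t-z_{t-\tau}\|^2\rangle\lesssim\alpha\tau\mathsf V$.*

*(d) $\mathsf S:=\langle\mathcal E(z_{t-\tau})\rangle\le2\mathsf D+8\mathsf Z\lesssim\mathsf U$.*

*(e) $\langle\|q_t-q_{t-\tau}\|^2\rangle\lesssim r^2/\mu$.*

*Proof.* (a) Squaring (10) and using convexity,
$$n_{t+1}^2\le\Big(1-\frac1{4\delta}\Big)n_t^2+8\alpha\kappa(a_t+4\sigma_0^2).$$
Unrolling from time $\tau$ gives $\mathbb En_T^2\le\beta^{T-\tau}\mathbb En_\tau^2+8\kappa\mathsf D+128\kappa^2\sigma_0^2\lesssim\mathsf U$. Since $\beta\ge1-1/(8\delta)$, we also have
$$n_t^2\le8\delta(\beta n_t^2-n_{t+1}^2)+64\kappa^2(a_t+4\sigma_0^2).$$
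The first term telescopes under $\langle\cdot\rangle$. By (11), $\langle n_t^2\rangle\lesssim\kappa^2(\mathsf D+\beta^TI_0+\sigma_0^2/\mu)$. Multiplying by $1+\nu$ proves the claim.

(b) Lemma 2(c) and (8) give $\langle\|f_t\|^2\rangle\lesssim\sigma^2/(M\mu)+\alpha^2\mu\sigma^2$, which yields the first bound. The second follows from (a) and $\|G_t\|^2\le3(a_t+4n_t^2+\|f_t\|^2)$.

(c) We have $\|z_t-z_{t-\tau}\|^2\le\alpha^2\tau\sum_{k=t-\tau}^{t-1}\|G_k\|^2$. Exchanging the order of summation gives
$$\mathsf Z\le2\alpha^2\tau^2\cdot\alpha\sum_{k=0}^{T-1}\beta^{T-1-k}\mathbb E\|G_k\|^2.\tag{12}$$
By (11), the indices $k<\tau$ contribute $\lesssim\alpha\tau\beta^TI_0$. By (b), the others contribute $\lesssim\alpha\tau\mathsf V$.

(d) Use Lemma 2(a) and $z_{t-\tau}^\top D_tz_{t-\tau}\le2a_t+8\|z_t-z_{t-\tau}\|^2$.

(e) We have $w_{t+1}=w_t-\alpha Aq_t$ and $w_t=q_t+u_t$. By Lemma 1,
$$\|w_{t+1}\|^2\le\|w_t\|^2-\alpha(1-\alpha)\|Aq_t\|^2+2\alpha r\|Aq_t\|\le\|w_t\|^2-\frac\alpha2\|Aq_t\|^2+4\alpha r^2.$$
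Sum this from $t=0$ with weights $\beta^{T-1-t}$. Using $w_0=0$, Lemma 3 and $\ell\le4/\omega$, we get
$$\frac\alpha2\sum_{t=0}^{T-1}\beta^{T-1-t}\|Aq_t\|^2\le\max_{t<T}\|w_t\|^2+\frac{64r^2}\mu\lesssim\frac{r^2}\mu.$$
The argument for (12) now gives $\langle\|w_t-w_{t-\tau}\|^2\rangle\lesssim r^2/\mu$. Finally, $\|u_t-u_{t-\tau}\|\le2r$. ∎

### C.3 Completing the Proof

**Step 1: The error terms in (9).** Split $z_t=z_{t-\tau}+(z_t-z_{t-\tau})$. Lemmas 1, 2(b) and 5 give
$$\langle\|A_t^\top z_t\|^2+\|N_{t+1}z_t\|^2\rangle\lesssim(1+\nu)\mathsf S+\mathsf Z\lesssim(1+\nu)\mathsf U.$$
By Cauchy–Schwarz, Lemma 5(a,b) and $\mathsf V\le\mathsf U$,
$$\langle|z_t^\top A_tv_t|\rangle+\alpha\langle\|N_{t+1}z_t\|\|G_t\|\rangle+\alpha\langle\|G_t\|^2\rangle\lesssim\sqrt{\mathsf{UV}}.$$
For the remaining term, write
$$z_t^\top f_t=(z_t-z_{t-\tau})^\top f_t+z_{t-\tau}^\top\big(\xi_t-(A_t-A)q_{t-\tau}\big)-z_{t-\tau}^\top(A_t-A)(q_t-q_{t-\tau}).$$
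We bound the three pieces under $\langle\cdot\rangle$.

- The first is at most $\sqrt{\mathsf Z\langle\|f_t\|^2\rangle}\lesssim\sqrt{\mathsf{VB}}$, by Lemma 5(b,c).
- The second is at most $2\alpha\mu\sigma\langle\|z_{t-\tau}\|\rangle\le8\alpha\sigma\sqrt{\mathsf S}\lesssim\sqrt{\mathsf{UB}}$, by Lemma 2(d).
- The third is $\lesssim\sqrt{(\nu+\mu)\mathsf S\,r^2/\mu}\lesssim\sqrt{\mathsf{UB}}$, by Lemmas 2(b) and 5(e).

Since $\mathsf B\le\mathsf V\le\mathsf U$, each piece is $\lesssim\sqrt{\mathsf{UV}}$.

**Step 2: Summation.** Summing (9) with weights $\beta^{T-1-t}$ gives
$$\mathbb EW_T\le\beta^{T-\tau}\mathbb EW_\tau+\frac\mu{16}\langle W_t\rangle-\mathsf D+O(\sqrt{\mathsf{UV}}).$$
The first term is $\lesssim\mathsf B$ by (11). By Lemma 5(d), the second is at most $(\mathsf S+\mathsf Z)/4\le\mathsf D/2+9\mathsf Z/4$. Hence, for a universal $C_1$ that does not depend on $c$,
$$\mathbb EW_T+\frac{\mathsf D}2\le C_1\sqrt{\mathsf{UV}}\le\frac{\mathsf D+\mathsf B}8+2C_1^2(c\,\mathsf D+\mathsf B).$$
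Choosing $c\le1/(16C_1^2)$ gives $\mathbb EW_T+\mathsf D\lesssim\mathsf B$. By (8) and Lemma 5(a),
$$\mathbb E[d_T^2]\le3\,\mathbb E\big[\|z_T\|^2+n_T^2+\|q_T\|^2\big]\lesssim\mathsf B+\frac{r^2\ell}{1-\gamma}.$$
Substituting the two choices of $(r,\sigma_0)$ proves (i) and (ii). ∎

## Appendix D. Proofs of the Lower Bounds

All chains in this appendix start from stationarity. Symbols local to Appendices B and C are reused.

### D.1 Realizing a Prescribed Memory by a Fixed Compressor

A *script* of length $T$ sets $e_{i,-1}=e_{i,0}=0$. For $1\le t<T$, it prescribes $e_{i,t}$ as a function of $t$, of $X_{i,t+1}$, and of the empirical distribution of $(X_{j,t+1})_j$. The scripted trajectory is
$$\theta_{t+1}=\theta_t+\alpha(\bar e_{t-1}+\bar g_t-\bar e_t).$$
Let $V_{i,t}=e_{i,t-1}+g_{i,t}$ denote the compressor input. A sample path is *legal* if $\|e_{i,t}\|<\rho\|V_{i,t}\|$ for all $i$ and all $t<T$.

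The *lifted chain* has states $\hat s_t=(s_t,\dots,s_{t+3})$, restricted to possible windows, with features $\phi(s_t)$ and rewards $R(s_t)$. It satisfies Assumption 1 and has the same $A$ and $\Sigma$. Its mixing time is larger by at most 3.

**Lemma 6 (Realization).** *Let $\alpha<1/4$, and suppose $\phi\psi^\top\ne0$ on every possible transition. For every script and every $\eta>0$, there are a perturbation of the lifted rewards of size at most $\eta$ and a map $\mathcal Q_\delta$ satisfying (2) with the following property. On every legal path, the `EF-TD` iterate at time $T$ is within $\eta$ of the scripted one.*

*Proof.* Define labels by $\lambda_{i,0}=\hat s_{i,0}$ and $\lambda_{i,t}=(\lambda_{i,t-1},\Pi_{t-1},\hat s_{i,t})$, where $\Pi_{t-1}$ is the empirical distribution of $(\lambda_{j,t-1})_j$. The scripted $e_{i,t}$ is a function of $\lambda_{i,t}$, because $\hat s_{j,t-1}$ contains $X_{j,t+1}$.

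Introduce a vector variable $\mathsf e(\lambda)$ for each of the finitely many labels with $t<T$, and a scalar variable $\hat R(\hat s)$ for each lifted state. Run the scripted recursion with $e_{i,t}=\mathsf e(\lambda_{i,t})$ and rewards $\hat R$. On each sample path, $V_{i,t}$ is an affine function of these variables. We claim that this function determines $\lambda_{i,t}$.

For $t=0$, the only variable that appears is $\hat R(\hat s_{i,0})$. For $t\ge1$, the latest labels that appear have time index $t-1$. By (5), $\tilde\theta_t$ does not involve them. The coefficient matrix of such a variable $\mathsf e(\lambda)$ is therefore
$$\mathbf 1\{\lambda=\lambda_{i,t-1}\}\,I+\alpha\,\Pi_{t-1}(\lambda)\,\phi_{i,t}\psi_{i,t}^\top.$$
Exactly one of these matrices has norm above $1/2$, which identifies $\lambda_{i,t-1}$. Their sum identifies $\phi_{i,t}\psi_{i,t}^\top$, and hence $\Pi_{t-1}$. Labels contain the agents' full histories, so $\Pi_{t-1}$ determines $\theta_t$ as an affine function. We thus recover
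$$V_{i,t}-\mathsf e(\lambda_{i,t-1})+\phi_{i,t}\psi_{i,t}^\top\theta_t=\phi_{i,t}\hat R(\hat s_{i,t}).$$
This identifies $\hat s_{i,t}$ and proves the claim.

It follows that, outside a finite union of proper affine subspaces, inputs with different labels take different values. Choose the variables outside this union and arbitrarily close to their scripted values. Define $\mathcal Q_\delta(V)=V-\mathsf e(\lambda)$ if $V$ is the value of an input with label $\lambda$ and $\|\mathsf e(\lambda)\|\le\rho\|V\|$. Define $\mathcal Q_\delta(V)=V$ otherwise. This map satisfies (2).

On legal paths, the finitely many strict inequalities survive a small perturbation. By induction on $t$, `EF-TD` follows the perturbed script on those paths. Continuity gives the conclusion. ∎

### D.2 Steering the Parameter

Let $(o_t)$ be an irreducible aperiodic finite chain, with features $\varphi(o)$ of norm at most $1/2$ and nonsingular covariance. Write $\psi^\circ$, $A_t^\circ$ and $A^\circ$ for its TD quantities. Adjoin two independent sequences $\zeta_t,\chi_t$ of i.i.d. uniform signs, and set
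$$s=(o,\zeta,\chi),\qquad\phi(s)=(\varphi(o),\zeta/2),\qquad R(s)=\chi\ \text{ or }\ R\equiv0.$$
Then $\theta^*=0$, $\sigma\le1/\sqrt2$, $A=\operatorname{diag}(A^\circ,1/4)$, and $\phi\psi^\top\ne0$ on every transition.

We choose three controls on a time interval $[0,U]$:

- a sign $\varsigma\in\{\pm1\}$, which is a function of $(o,o',\chi)$;
- a unit vector $p_t(u)$, continuous in $u$, which depends on $t$ only through the empirical distribution of $(o_{j,t})_j$;
- a continuous function $Y(u)\ge0$.

Let $r$ and $x$ solve
$$r'=-r/\kappa+Y,\quad r(0)=0,\qquad x'=-A^\circ x+r\,b,\quad b(u)=\tfrac35\mathbb E[A_t^\circ p_t(u)]+\tfrac2{5M}\mathbb E[\varphi\varsigma].\tag{13}$$

**Lemma 7 (Steering).** *Suppose that, for all $u\in[0,U]$ and all possible transitions,*
$$\varsigma\,\big(R(s)-\psi^{\circ\top}x(u)\big)>2r(u)+10Y(u).\tag{14}$$
*Let $\theta_0=(x(0),0)$, $\delta=\kappa/\alpha$ and $T=\lfloor U/\alpha\rfloor$. For all small $\alpha$, there are lifted rewards with $\sigma\le1$ and $\|\theta^*\|\le\alpha$, and a map satisfying (2), such that $\mathbb E[d_T^2]\ge\|x(U)\|^2/8$.*

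*Proof.* Define unit vectors $\mathbf n_{i,t}=(\frac35p_t(\alpha t),\frac45\varsigma_{i,t}\zeta_{i,t})$. Use the script $\alpha e_{i,t}=r(\alpha t)\mathbf n_{i,t+1}$ for $0\le t<T-1$, and $e_{i,T-1}=0$. Then $\theta_T=\tilde\theta_T$, and
$$\tilde\theta_{t+1}=\tilde\theta_t+\alpha(\xi_t-A_t\tilde\theta_t+\alpha A_t\bar e_{t-1}).$$
Averaging over the signs $\zeta$ gives $\mathbb E[A_t\bar{\mathbf n}_t]=(b(\alpha t),0)$. Hence $\Delta_t=\tilde\theta_t-(x(\alpha t),0)$ satisfies, uniformly in $t\le T$,
$$\Delta_t=-\alpha\sum_{k<t}A_k\Delta_k+\alpha\sum_{k<t}H(\alpha k,X_{1,k},\dots,X_{M,k})+o(1),$$
where $H$ is continuous in its first argument and has stationary mean zero.

Approximate $H$ uniformly by a step function in its first argument. The ergodic theorem then shows that the second sum tends to zero in probability, uniformly in $t\le T$. By Gronwall's inequality, $\max_{t\le T}\|\Delta_t\|\to0$ in probability.

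We next check legality. We have $\varsigma_{i,t}\mathbf n_{i,t}^\top\phi_{i,t}\ge\frac25-\frac3{10}=\frac1{10}$ and $|\psi_{i,t}^\top\alpha\bar e_{t-1}|\le2r(\alpha t)+o(1)$. By (14) and compactness, there is $\eta>0$ such that, with probability tending to one,
$$\mathbf n_{i,t}^\top g_{i,t}\ge Y(\alpha t)+\eta\qquad\text{for all $i$ and all $t<T$.}$$
On this event $V_{i,0}\ne0$. For $t\ge1$, since $\rho\ge1-\alpha/\kappa$,
$$\alpha\rho\|V_{i,t}\|\ge\Big(1-\frac\alpha\kappa\Big)\big(r(\alpha t-\alpha)+\alpha Y(\alpha t)+\alpha\eta\big)=r(\alpha t)+\alpha\eta+o(\alpha)>\alpha\|e_{i,t}\|.$$
So the path is legal with probability tending to one.

Apply Lemma 6 with a sufficiently small perturbation, noting that $\theta^*$ and $\sigma$ are continuous in the rewards. Then $d_T\ge\|x(U)\|/2$ with probability at least $1/2$. ∎

### D.3 Proof of Theorem 2

Let $m$ be the expected absolute value of the average of $M$ independent signs. Hölder's inequality with the second and fourth moments gives $(3M)^{-1/2}\le m\le1$. We use the convention $\operatorname{sgn}0=1$.

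For parts (b) and (c), take $R=\varsigma=\chi$, $Y=1/30$ and $x(0)=0$. Then $\mathbb E[\varphi\varsigma]=0$, and $r$ increases to $r_0=\kappa/30\le1/30$. Condition (14) holds whenever $|\psi^{\circ\top}x|\le1/2$.

**Part (b).** Let the $o_t$ be i.i.d. signs, with $\varphi(o)=(\sqrt\omega,o/4)$ and $p_t=(0,\operatorname{sgn}\bar o_t)$. Then $\Sigma=\operatorname{diag}(\omega,1/16,1/4)$, and
$$A^\circ=\operatorname{diag}(\mu,1/16),\qquad b_1=\tfrac3{20}m\sqrt\omega,\qquad0\le b_2\le\tfrac3{80}.$$
Thus $0\le x_1\le r_0b_1/\mu$ and $0\le x_2\le r_0$. Since $\psi_1^\circ=(1-\gamma)\sqrt\omega$, we get $|\psi^{\circ\top}x|\le r_0$, so (14) holds. As $U\to\infty$,
$$x_1(U)\to\frac{r_0b_1}\mu\ge\frac{\kappa}{200\sqrt{3M\omega}\,(1-\gamma)}.$$
Fixing a large $U$ and applying Lemma 7 proves (b).

**Part (c).** Let $n=\lceil4/\sqrt{1-\gamma}\rceil$, $J=\lfloor\log_2(1/(8\omega))\rfloor$ and $\lambda_j=2^{j-1}\omega$. Note that $\ell\lesssim J\le2\ell$. Let $o=(o^1,\dots,o^J)$ consist of independent walks on $\mathbb Z_n$, each of which stays put or moves by $+1$ with equal probability. The $j$-th block of $\varphi$ is
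$$\sqrt{2\lambda_j}\,\big(\cos(2\pi o^j/n),\ \sin(2\pi o^j/n)\big).$$
Then $\|\varphi\|^2\le4\lambda_J\le1/4$, and the smallest eigenvalue of $\Sigma$ is $\omega$.

The matrix $A^\circ$ is block diagonal. Identifying $\mathbb R^2$ with $\mathbb C$, its $j$-th block is multiplication by $\lambda_ja$, where $a=1-\gamma(1+e^{-2\pi\mathrm i/n})/2$. We have
$$\operatorname{Re}a\le1-\gamma+\frac{\pi^2}{n^2}\le2(1-\gamma),\qquad|\operatorname{Im}a|\ge\frac{2\gamma}n\ge\frac25\gamma\sqrt{1-\gamma},\qquad|1-a|\le\gamma.$$
Together with $|a|\ge\operatorname{Re}a>0$, these imply
$$\frac1{10\sqrt{1-\gamma}}\le\frac{|a|}{\operatorname{Re}a}\le\frac1{\sqrt{1-\gamma}}.$$

Let $v$ be a unit vector whose blocks all have norm $J^{-1/2}$. Put $h(u)=A^{\circ\top}e^{-uA^{\circ\top}}v$, and use the deterministic control $p(u)=h(U-u)/\|h(U-u)\|$. Each block of $x(u)$ has norm at most $r_0|a|/\operatorname{Re}a$. Hence $|\psi^{\circ\top}x|\le\|x\|\le r_0\sqrt{J/(1-\gamma)}<1/2$, and (14) holds. Moreover,
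$$v^\top x(U)=\frac35\int_0^Ur(U-u)\|h(u)\|\,du\ \longrightarrow\ \frac35r_0\int_0^\infty\|h(u)\|\,du\qquad(U\to\infty).$$
For every $j$, $\|h(u)\|\ge J^{-1/2}\lambda_j|a|e^{-u\lambda_j\operatorname{Re}a}$. The $J$ intervals $\{u:\frac12<u\lambda_j\operatorname{Re}a<1\}$ are disjoint. Therefore
$$\int_0^\infty\|h(u)\|\,du\ge(e^{-1/2}-e^{-1})\sqrt J\,\frac{|a|}{\operatorname{Re}a}\gtrsim\sqrt{\frac\ell{1-\gamma}}.$$
Fixing a large $U$ and applying Lemma 7 proves (c).

**Part (a) for $\kappa\le2$.** Put $\epsilon=\sqrt{1-\gamma}$. The hypothesis reads $\kappa>1250\,\epsilon\sqrt M$, so $\epsilon<1/625$. Let $o=(o^1,o^2)$ have independent components. The first moves on $\{-1,0,1\}$ by jumping uniformly to one of the other two points. The second is a sequence of i.i.d. signs. Take
$$\varphi=\tfrac14(1+\epsilon o^1,\ o^2),\qquad R\equiv0,\qquad\varsigma=\operatorname{sgn}(o^{1\prime}-o^1),\qquad p_t=(0,\operatorname{sgn}\bar o_t^2).$$
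Then $\omega=1/16$. Using $\mathbb E(o^1)^2=2/3$, $\mathbb E[o^1o^{1\prime}]=-1/3$ and $\mathbb E[o^1\varsigma]=-2/3$, we find $A^\circ=\operatorname{diag}(a,1/16)$, with
$$a=\frac{\epsilon^2(5+\gamma)}{48}\le\frac{\epsilon^2}8,\qquad b_1=\frac{3m}{80}-\frac\epsilon{15M}\ge\frac1{50\sqrt M},\qquad0\le b_2\le\frac3{80}.$$
Let $x(0)=(1,0)$ and $Y=\epsilon x_1/200$. Then $(x_1,r)$ solves
$$x_1'=-ax_1+b_1r,\qquad r'=\epsilon x_1/200-r/\kappa.$$
The matrix of this system has positive off-diagonal entries and determinant $a/\kappa-b_1\epsilon/200<0$. Hence $x_1>0$, $r\ge0$ and $x_1(u)\to\infty$. Also $x_2\ge0$.

Since $x_1'\ge-ax_1$ and $\kappa\le2$,
$$\Big(\frac r{x_1}\Big)'\le-\Big(\frac12-a\Big)\frac r{x_1}+\frac\epsilon{200},\qquad\Big(\frac{x_2}{x_1}\Big)'\le-\Big(\frac1{16}-a\Big)\frac{x_2}{x_1}+\frac3{80}\frac r{x_1}.$$
So both $r$ and $x_2$ stay below $\epsilon x_1/99$. Next, $-4\psi_1^\circ=\epsilon(o^{1\prime}-o^1)-\epsilon^2(1+\epsilon o^{1\prime})$, which gives $-\varsigma\psi_1^\circ\ge\epsilon/8$. The left side of (14) is thus at least $\epsilon x_1(\frac18-\frac1{198})$, while the right side is at most $\epsilon x_1(\frac2{99}+\frac1{20})$. Hence (14) holds. Choose $U$ with $x_1(U)^2\ge8B$ and apply Lemma 7.

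**Part (a) for $\kappa>2$.** Let the states be i.i.d. signs, with $\phi(s)=s$, $R\equiv0$, $\theta_0=1$ and $\mathcal Q_\delta(v)=(1+\rho)v$. Then $g_{i,t}=-(1-\gamma s_{i,t}s_{i,t+1})\theta_t$, and the products $s_{i,t}s_{i,t+1}$ are i.i.d. signs. With $\alpha'=\alpha(1+\rho)$, the vector $\mathbb E(\theta_t,\bar e_{t-1})$ is therefore multiplied at each step by
$$\begin{pmatrix}1-\alpha'&\alpha'\\\rho&-\rho\end{pmatrix}.$$
The characteristic polynomial at $-1$ equals $2(1-\rho)-\alpha'\le2/\delta-\alpha<0$. So there are two distinct real eigenvalues, one of which is below $-1$. Both off-diagonal entries are nonzero. Hence the initial vector $(1,0)$ is not an eigenvector, and each eigenvector has a nonzero first coordinate. It follows that $|\mathbb E\theta_T|\to\infty$. ∎

### D.4 Proof of Proposition 1

For the first claim, take one state with feature $\sqrt\omega$ and reward zero.

For the second, each agent draws i.i.d. symbols. A symbol is blank with probability $1-1/k$, and is otherwise uniform on $\{1,\dots,K\}\times\{\pm1\}$. The state consists of the last $k$ symbols. If the most recent nonblank symbol in the state is $(j,\chi)$, the feature is the basis vector $\mathbf e_j$ and the reward is $\chi$. If there is no such symbol, both are zero. Then $\tau=k$, $\theta^*=0$, $\sigma=1$ and $\omega=(1-(1-1/k)^k)/K$. Moreover,
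$$A_{jj}=\mu+\gamma\,\mathbb P(\phi\ne\mathbf e_j,\ \phi'=\mathbf e_j)\le\mu+\frac1{kK}\le3\mu.$$

Start from $\theta_0=0$ and condition on everything except the signs. Then $\theta_T$ is a linear combination of independent signs, so its second moment is the sum of the squared norms of the coefficient vectors. The matrices $I-\alpha A_l$ have nonnegative entries, and $0\le(A_l)_{jj}\le1$.

Consider the event that agent $i$ draws index $j$ at a time $t\in[0,T-k]$, followed by $k-1$ blanks. It has probability at least $1/(ekK)$. On this event, the $j$-th coordinate of the coefficient of that sign is at least
$$\frac{\alpha k}M\prod_{l=t}^{T-1}\big(1-\alpha(A_l)_{jj}\big)\ge\frac{\alpha k}M\exp\Big(-2\alpha\sum_{l=t}^{T-1}(A_l)_{jj}\Big).$$
For $l\ge t+2k$, the matrix $A_l$ is independent of the event. Applying Jensen's inequality conditionally on the event, and summing over $i$, $j$ and $t$, gives
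$$\mathbb E[d_T^2]\ge\frac{\alpha^2k}{eM}\sum_{t=0}^{T-k}e^{-8\alpha k-12\alpha\mu(T-t)}.$$
Since $\alpha k\le1/2$, the right side converges to a limit of at least $\alpha k/(12e^{11}M\mu)$. ∎
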